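# Selection and non-selection of Bayes classifiers by adversarial training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when solutions of adversarial training in binary classification are guaranteed to be compact as the budget vanishes. We use the 0-1 loss on a bounded Lipschitz domain, with bounded $BV$ class densities whose sum is bounded away from zero. In this setting Bungert and Stinson proved, under a source condition, subsequential convergence to a Bayes classifier of least weighted perimeter. We associate with the Bayes classifiers a set $W$ on which sets of finite perimeter cannot separate the two classes. Outside $W$, solutions always subconverge to a Bayes classifier that is minimal for a perimeter weighted by the larger density. Inside $W$ there is no selection. After an arbitrarily small perturbation that preserves the marginal and the Bayes classifiers, the weak-\* accumulation points form any prescribed continuum. In particular, there are $C^\infty$ densities for which no sequence of solutions converges. We also identify the Gamma-limit of the rescaled risk and characterize the source condition.

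## 1 Introduction

Adversarial training, introduced by Madry et al. [12], asks a classifier to be correct on a whole ball around each data point. For a data distribution $\mu$ on $\Omega\times\{0,1\}$ and the 0-1 loss, one minimizes
$$R_\varepsilon(A):=\mathbb E_{(x,y)\sim\mu}\Big[\sup_{\tilde x\in B(x,\varepsilon)\cap\Omega}|\chi_A(\tilde x)-y|\Big]\tag{1.1}$$
over Borel sets $A\subset\Omega$. The minimizers of the ordinary risk $R_0(A):=\mathbb E|\chi_A(x)-y|$ are the Bayes classifiers. If the classes have densities $\rho_0$ and $\rho_1$, a Bayes classifier is arbitrary on the tie set $\{\rho_0=\rho_1\}$. One would like to know which of them adversarial training picks as $\varepsilon\to0$.

Bungert, García Trillos and Murray [3] wrote (1.1) as $R_0$ plus a nonlocal perimeter and proved that solutions exist. Bungert and Stinson [4] found the Gamma-limit $\operatorname{Per}(\cdot;\boldsymbol\rho)$ of that perimeter for $BV$ densities. They deduced that solutions subconverge to a Bayes classifier minimizing it, provided a *source condition* holds [4, Theorem 2.5]. The condition asks that some such minimizer have finite perimeter and a recovery sequence converging at speed $o(\varepsilon)$. They left open whether these sequences exist, even for smooth densities, and whether the rescaled risk has the expected Gamma-limit [4, Section 4.2].

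Morris and Murray [13] later showed that solutions are asymptotically trapped, in the Hausdorff sense, between the smallest and the largest Bayes classifier. With Stinson [14] they obtained dimension-independent rates under a nondegeneracy assumption that makes the Bayes classifier unique. Lunk et al. [11] proved a selection principle for regularized two-layer networks, assuming that a Barron function minimizes the risk. Uniqueness for a fixed budget is studied by Frank [7]. These results do not determine what happens on a general tie set.

In this paper we find how far the selection principle of [4] extends. The answer depends on one subset $W$ of the tie set, which is determined by the Bayes classifiers alone.

- Outside $W$, compactness and minimality hold without any source condition, even if all Bayes classifiers have infinite perimeter (Theorem 2.1).
- Inside $W$, the accumulation points of the solutions can be any prescribed continuum (Theorem 2.2). Hence $|W|=0$ is the weakest assumption on the Bayes classifiers that guarantees compactness.
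- For discontinuous densities, the perimeter that is minimized can differ from $\operatorname{Per}(\cdot;\boldsymbol\rho)$. If a Bayes classifier of finite perimeter exists, the conclusion of [4, Theorem 2.5] holds up to a factor $2$, and this factor is optimal (Corollary 2.6).

For example, suppose that the two classes dominate on the two sides of a Jordan curve in the plane. Then compactness is guaranteed if and only if the curve has zero area.

Our proofs use the compactness theorem and liminf inequality of [4], and the submodularity observed in [3]. The positive result is a nonlocal relative of penalty methods for minimal surfaces with obstacles [2]. The negative result is modeled on the non-convergence of Gibbs measures at zero temperature [5, 6, 16], where ever smaller terms of a potential take control at ever lower temperatures. Connected sets of accumulation points appear in that setting in [8].

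Section 2 contains the notation and the main results. Section 3 proves Gamma-convergence and compactness outside $W$, and Section 4 carries out the construction inside $W$. In Section 5 we give a pointwise description of $W$ and the remaining examples.

## 2 Setup and main results

### 2.1 Notation

**Sets.** Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. Sets are Borel subsets of $\Omega$, and $A^c:=\Omega\setminus A$. We write $|A|$ for Lebesgue measure. Sets converge if their characteristic functions converge in $L^1$. Given $\varepsilon>0$, we put
$$A^\oplus:=\{x\in\Omega:\operatorname{dist}(x,A)<\varepsilon\},\qquad A^\ominus:=((A^c)^\oplus)^c,\qquad S_\varepsilon(A):=A^\oplus\setminus A^\ominus .$$
Except when these operations are applied, relations between sets are understood up to null sets.

For a set $A$ of finite perimeter in $\Omega$, we denote by $\partial^*A\subset\Omega$ its reduced boundary and by $\nu$ its inner normal. The inner and outer traces of $w\in BV(\Omega)$ on $\partial^*A$ are $w^\nu$ and $w^{-\nu}$ [1, Theorem 3.77].

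**Data.** A pair $\boldsymbol\rho=(\rho_0,\rho_1)$ of non-negative functions in $BV(\Omega)\cap L^\infty(\Omega)$ is *admissible* if its marginal $\rho:=\rho_0+\rho_1$ is a probability density with $\operatorname{ess\,inf}\rho>0$. It defines $\mu$ through $\mu(\cdot\times\{i\})=\rho_i\,dx$. We set
$$f:=\rho_1-\rho_0,\qquad m:=\max\{\rho_0,\rho_1\},\qquad P:=\{f>0\},\qquad N:=\{f<0\},$$
and $f_\pm:=\max\{\pm f,0\}$. The Bayes classifiers are the sets $A$ with $P\subset A\subset N^c$.

A *solution* is a minimizer of (1.1). We write
$$R_\varepsilon^*:=\min R_\varepsilon,\qquad J_\varepsilon:=\frac{R_\varepsilon-R_0^*}{\varepsilon},\qquad \|u\|:=\|u\|_{L^1}+|Du|(\Omega)+\|u\|_{L^\infty}.$$

**Perimeters.** For a pair $\mathbf w=(w_0,w_1)$ of non-negative bounded $BV$ functions, the perimeters of [4] are
$$\operatorname{Per}_\varepsilon(A;\mathbf w):=\frac1\varepsilon\int_\Omega\Big[\Big(\operatorname*{ess\,sup}_{B(x,\varepsilon)\cap\Omega}\chi_A-\chi_A\Big)w_0+\Big(\chi_A-\operatorname*{ess\,inf}_{B(x,\varepsilon)\cap\Omega}\chi_A\Big)w_1\Big]dx,$$
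$$\operatorname{Per}(A;\mathbf w):=\int_{\partial^*A}\min\{w_0^\nu+w_1^\nu,\ w_0^{-\nu}+w_1^{-\nu},\ w_0^{-\nu}+w_1^\nu\}\,d\mathcal H^{d-1}.$$
For a single weight $w$ we abbreviate
$$\mathcal P_w(A):=\operatorname{Per}(A;(w,w))=2\int_{\partial^*A}\min\{w^\nu,w^{-\nu}\}\,d\mathcal H^{d-1}.$$
The local perimeters are $+\infty$ if $\chi_A\notin BV(\Omega)$.

**Hulls.** The *hull* of a set $E$ is $\widehat E:=\bigcap_kF_k$, where the $F_k\supset E$ are sets of finite perimeter whose measures tend to the infimum among all such sets. Sets of finite perimeter are closed under finite intersections. Therefore $\widehat E$ is well defined up to a null set, and every set of finite perimeter containing $E$ also contains $\widehat E$.

We call a set *$BV$-open* if it is a countable union of sets of finite perimeter. Open sets and complements of hulls are $BV$-open. So are $P$ and $N$, by the coarea formula. A $BV$-open set that is disjoint from $E$ is also disjoint from $\widehat E$. Hence the *contested set*
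$$W:=\widehat P\cap\widehat N$$
is contained in $\overline P\cap\overline N$ and is disjoint from $P\cup N$.

### 2.2 Main results

We need a notion of minimality that makes sense for sets of infinite perimeter. We call a Bayes classifier $A$ *minimal* if, for all sets $F$ of finite perimeter,
$$\begin{aligned}\mathcal P_m(A\cap F)&\le\mathcal P_m(F)&&\text{if }F\subset N^c,\\ \mathcal P_m(A^c\cap F)&\le\mathcal P_m(F)&&\text{if }F\subset P^c.\end{aligned}\tag{2.1}$$
These test sets are disjoint from $W$, so (2.1) does not involve $A\cap W$.

**Theorem 2.1 (Selection outside $W$).** *Let $\boldsymbol\rho$ be admissible and let $A_k$ be solutions with budgets $\varepsilon_k\to0$. Then a subsequence converges in $L^1(\Omega\setminus W)$ to a minimal Bayes classifier. If some Bayes classifier has finite perimeter, then $|W|=0$ and the limit minimizes $\mathcal P_m$ among all Bayes classifiers.*

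Our principal result shows that no part of $W$ can be added to this statement.

**Theorem 2.2 (No selection inside $W$).** *Let $\boldsymbol\rho$ be admissible with $|W|>0$. Let $\mathcal K\subset L^\infty(W;[0,1])$ be nonempty, compact and connected in the weak-star topology. Let $\delta>0$, and let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. Then there is an admissible pair $\tilde{\boldsymbol\rho}$, with the same marginal and the same Bayes classifiers as $\boldsymbol\rho$, such that:*

1. *for every choice of solutions $A_\varepsilon$ for $\tilde{\boldsymbol\rho}$, the set of weak-star accumulation points of $\chi_{A_\varepsilon}|_W$ as $\varepsilon\to0$ equals $\mathcal K$;*
2. *its optimal risks satisfy $\tilde R_\varepsilon^\ast-\tilde R_0^\ast\le\varepsilon\,\omega(\varepsilon)$ for all small $\varepsilon$;*
3. *$\|\tilde\rho_i-\rho_i\|<\delta$ for $i=0,1$.*

*If $P$ and $N$ are open, one can require $\tilde\rho_1-\tilde\rho_0\in C^\infty(\overline\Omega)$ in place of 3.*

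Three choices of $\mathcal K$ illustrate the theorem. With $\mathcal K=\{\chi_D\}$, solutions converge on $W$ to an arbitrary prescribed set $D$. With $\mathcal K=L^\infty(W;[0,1])$, they accumulate at every subset of $W$. With $\mathcal K=\{1/2\}$, no sequence of solutions converges in $L^1$.

**Corollary 2.3.** *For an admissible pair the following are equivalent.*

- *(a) $|W|=0$.*
- *(b) For all admissible pairs with the same Bayes classifiers, every sequence of solutions with $\varepsilon_k\to0$ is precompact in $L^1(\Omega)$.*
- *(c) For all admissible pairs with the same Bayes classifiers, some sequence of solutions with $\varepsilon_k\to0$ converges in $L^1(\Omega)$.*

**Example 1.** Any two disjoint open sets are the sets $P,N$ of a smooth admissible pair with uniform marginal. To see this, take for $f$ a series of small bump functions.

Let $\Omega$ be a disc, and let $P$ and $N$ be the two sides of a Jordan curve $\Sigma\subset\Omega$. We show in Section 5.1 that $W=\Sigma$. For a curve of positive area [15], we obtain $C^\infty$ densities for which no sequence of solutions converges. Section 5.1 also gives examples in every dimension.

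**Remark 2.4.** The side conditions in Theorem 2.2 are sharp. Suppose that $R^*_{\varepsilon_k}-R_0^*=O(\varepsilon_k)$ along some sequence $\varepsilon_k\to0$. Then (2.3) and Proposition 2.7 below produce a Bayes classifier of finite perimeter, so $|W|=0$. Thus $\omega$ cannot be bounded. Nor can $C^\infty$ be replaced by real analytic, since then the tie set is null or $P=N=\emptyset$.

Next we answer the questions of [4, Section 4.2]. Given $\varepsilon_k\to0$, a *fast recovery sequence* for $A$ consists of sets $A_k$ with
$$|A_k\triangle A|=o(\varepsilon_k)\qquad\text{and}\qquad\operatorname{Per}_{\varepsilon_k}(A_k;\boldsymbol\rho)\to\operatorname{Per}(A;\boldsymbol\rho).$$

**Theorem 2.5.** *Let $\boldsymbol\rho$ be admissible.*

- *(a) The functionals $J_\varepsilon$ Gamma-converge in $L^1(\Omega)$ to the functional that equals $\mathcal P_m$ on Bayes classifiers and $+\infty$ elsewhere.*
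- *(b) A Bayes classifier of finite perimeter has a fast recovery sequence if and only if $\rho_0^\nu=\rho_0^{-\nu}$ and $\rho_1^\nu=\rho_1^{-\nu}$ hold $\mathcal H^{d-1}$-a.e. on its reduced boundary.*

For continuous densities, the source condition therefore asks only for a Bayes classifier of finite perimeter. For discontinuous densities it excludes jumps across the decision boundary, however smooth that boundary is.

**Corollary 2.6.** *Let $\boldsymbol\rho$ be admissible and suppose that some Bayes classifier has finite perimeter. Then every limit $A$ of solutions with $\varepsilon_k\to0$ satisfies*
$$\operatorname{Per}(A;\boldsymbol\rho)\le2\inf\{\operatorname{Per}(B;\boldsymbol\rho):B\text{ is a Bayes classifier}\}.$$
*For continuous densities the factor $2$ can be replaced by $1$. In general it cannot be lowered, even for piecewise constant densities on an interval.*

Finally, Example 2 shows that subsequences are needed in Theorem 2.1, even for smooth densities that satisfy the source condition.

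### 2.3 Auxiliary results and reformulations of the risk

We use the following parts of [4, Theorems 2.1 and 2.3].

**Proposition 2.7 (Bungert–Stinson).** *Let $w_0,w_1\in BV(\Omega)\cap L^\infty(\Omega)$ be non-negative with $\operatorname{ess\,inf}(w_0+w_1)>0$, and let $\varepsilon_k\to0$. If $\operatorname{Per}_{\varepsilon_k}(A_k;\mathbf w)$ is bounded, then a subsequence of $(A_k)$ converges to a set of finite perimeter. If $A_k\to A$, then $\operatorname{Per}(A;\mathbf w)\le\liminf_k\operatorname{Per}_{\varepsilon_k}(A_k;\mathbf w)$.*

We mostly apply this through the inequality
$$\operatorname{Per}_\varepsilon(A;(w,w))\le\frac1\varepsilon\int_{S_\varepsilon(A)}w.\tag{2.2}$$

For two sets $A,F$, let
$$Z_\varepsilon(A,F):=(A^\oplus\setminus F)\cup(F\setminus A^\ominus).$$
This is the set of points at which an attack can make $A$ disagree with the label given by $F$. It contains $A\triangle F$, and it is the disjoint union of $S_\varepsilon(A)$, $A^\ominus\setminus F$ and $F\setminus A^\oplus$.

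**Lemma 2.8.** *For all sets $A,F$,*
$$\varepsilon J_\varepsilon(A)=\int_{S_\varepsilon(A)}m+\int_{A^\ominus}f_-+\int_{(A^\oplus)^c}f_+\tag{2.3}$$
*and*
$$\varepsilon J_\varepsilon(A)\le\int_{Z_\varepsilon(A,F)}m+\int_Ff_-+\int_{F^c}f_+.\tag{2.4}$$
*If $A$ is a solution and $E:=A\cap F$, then*
$$\int_{S_\varepsilon(E)}m+\int_{F^\oplus\setminus E^\oplus}f_+\le\int_{S_\varepsilon(F)}m+\int_{F^\ominus}f_-.\tag{2.5}$$

*Proof.* We have $R_\varepsilon(A)=\int_{A^\oplus}\rho_0+\int_{(A^\ominus)^c}\rho_1$ and $R_0^*=\int_\Omega\min\{\rho_0,\rho_1\}$. Subtracting on each of the sets $S_\varepsilon(A)$, $A^\ominus$ and $(A^\oplus)^c$ gives (2.3). Then (2.4) follows from $|f|\le m$.

Since $(A\cup F)^\oplus=A^\oplus\cup F^\oplus$ and $(A\cap F)^\oplus\subset A^\oplus\cap F^\oplus$, and likewise for the complements,
$$R_\varepsilon(A\cap F)+R_\varepsilon(A\cup F)\le R_\varepsilon(A)+R_\varepsilon(F).$$
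If $A$ is a solution, this yields $J_\varepsilon(E)\le J_\varepsilon(F)$. To get (2.5), insert (2.3), drop $\int_{E^\ominus}f_-$, and subtract $\int_{(F^\oplus)^c}f_+$. ∎

Exchanging $\rho_0$ and $\rho_1$ turns solutions into their complements. We use this symmetry several times.

## 3 Gamma-convergence and compactness

### 3.1 Limsup bound

We approximate a set $F$ so that the attacked strip covers the boundary of $F$ but lies on the side with the smaller weight. For this we mollify, shift by at most $\varepsilon$, and compute the energy by blow-up.

**Proposition 3.1.** *Let $w\in BV(\Omega)\cap L^\infty(\Omega)$ with $\operatorname{ess\,inf}w>0$, and let $F$ have finite perimeter. There are sets $F_\varepsilon$ with*
$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{Z_\varepsilon(F_\varepsilon,F)}w\le\mathcal P_w(F).$$
*In particular $|F_\varepsilon\triangle F|=O(\varepsilon)$. If $w^\nu=w^{-\nu}$ almost everywhere on the reduced boundary of $F$, one can also achieve $|F_\varepsilon\triangle F|=o(\varepsilon)$.*

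*Proof.* Extend $\chi_F$ to $v\in BV(\mathbb R^d;[0,1])$ so that $\lambda:=|Dv|$ does not charge $\partial\Omega$. This is possible by [1, Proposition 3.21] and truncation. Fix $\kappa\in(0,1)$, a non-negative radial mollifier $\phi$ supported in $B(0,\kappa)$, and a continuous field $\xi:\mathbb R^d\to\overline{B(0,1)}$. With $\phi_\varepsilon:=\varepsilon^{-d}\phi(\cdot/\varepsilon)$, define
$$u_\varepsilon(x):=(v*\phi_\varepsilon)(x-\varepsilon\xi(x)),\qquad e_\varepsilon(x):=w(x)\sup_{\tilde x\in B(x,\varepsilon)\cap\Omega}|u_\varepsilon(\tilde x)-\chi_F(x)|,$$
where $e_\varepsilon:=0$ outside $\Omega$. The level sets $F_{\varepsilon,t}:=\{x\in\Omega:u_\varepsilon(x)>t\}$ satisfy
$$\int_0^1\int_{Z_\varepsilon(F_{\varepsilon,t},F)}w\,dx\,dt=\int e_\varepsilon.\tag{3.1}$$

**Step 1: Localization.** Let $\bar e_\varepsilon(x)$ be the mean of $e_\varepsilon$ over $B(x,\varepsilon)$, and let $c$ be the mean of $v$ over $B(x,4\varepsilon)$. On $B(x,2\varepsilon)$ we have
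$$|u_\varepsilon-c|\le\|\phi\|_\infty\,\varepsilon^{-d}\int_{B(x,4\varepsilon)}|v-c|.$$
The triangle and Poincaré inequalities therefore give
$$\bar e_\varepsilon(x)\le C\varepsilon^{-d}\int_{B(x,4\varepsilon)}|v-c|\le C\varepsilon^{1-d}\lambda(B(x,4\varepsilon)),$$
with constants independent of $x$ and $\varepsilon$. Since $\int\bar e_\varepsilon=\int e_\varepsilon$, Fubini's theorem yields
$$\frac1\varepsilon\int e_\varepsilon=\int h_\varepsilon\,d\lambda,\qquad h_\varepsilon(y):=\int_{B(0,4)}\frac{\bar e_\varepsilon(y+\varepsilon z)}{\varepsilon^{1-d}\lambda(B(y+\varepsilon z,4\varepsilon))}\,dz,\tag{3.2}$$
where $0/0:=0$. The quotient is uniformly bounded. For $y\notin\overline\Omega$ we have $h_\varepsilon(y)=0$ once $\varepsilon$ is small. In $\Omega$, the measure $\lambda$ is the restriction of $\mathcal H^{d-1}$ to $\partial^*F$.

**Step 2: Blow-up.** Let $y\in\partial^*F$ be a point at which the traces of $w$ exist, and put $s:=\xi(y)\cdot\nu\in[-1,1]$. By De Giorgi's theorem [1, Theorem 3.59], $v(y+\varepsilon z)\to\chi_{\{z\cdot\nu>0\}}$ in $L^1_{\rm loc}$. By the same theorem, the denominator in (3.2) tends to $\alpha(z\cdot\nu)>0$, where
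$$\alpha(t):=\mathcal H^{d-1}(B(0,4)\cap\{z\cdot\nu=t\}).$$

Let $\Phi(t):=\int_{\{z\cdot\nu<t\}}\phi$. Then $u_\varepsilon(y+\varepsilon z)\to\Phi(z\cdot\nu-s)$ locally uniformly. Hence $e_\varepsilon(y+\varepsilon z)\to q(z\cdot\nu)$ in $L^1_{\rm loc}$, where
$$q(t):=\begin{cases}w^{-\nu}(y)\,\Phi(t-s+1),&t<0,\\ w^{\nu}(y)\,(1-\Phi(t-s-1)),&t>0.\end{cases}$$
It follows that $\bar e_\varepsilon(y+\varepsilon z)\to\bar q(z\cdot\nu)$, where $\bar q$ is an average of translates of $q$. Note that $\Phi=0$ on $(-\infty,-\kappa]$ and $\Phi=1$ on $[\kappa,\infty)$. Dominated convergence gives
$$\lim_{\varepsilon\to0}h_\varepsilon(y)=\int_{B(0,4)}\frac{\bar q(z\cdot\nu)}{\alpha(z\cdot\nu)}\,dz=\int_{-4}^4\bar q\le\int_{\mathbb R}q\le w^{-\nu}(y)(1-s+\kappa)+w^\nu(y)(1+s+\kappa).$$
Applying dominated convergence once more, now in (3.2), we obtain
$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int e_\varepsilon\le\int_{\partial^*F}\big[w^{-\nu}(1-\xi\cdot\nu)+w^\nu(1+\xi\cdot\nu)\big]d\mathcal H^{d-1}+2\kappa\|w\|_\infty\lambda(\Omega).\tag{3.3}$$

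**Step 3: Choice of parameters.** Let $\xi$ approximate $\operatorname{sign}(w^{-\nu}-w^\nu)\,\nu$ in $L^1(\partial^*F;\mathcal H^{d-1})$, and let $\kappa\to0$. Then the right-hand side of (3.3) tends to $\mathcal P_w(F)$. By (3.1), for each $\varepsilon$ some level $t$ satisfies $\int_{Z_\varepsilon(F_{\varepsilon,t},F)}w\le\int e_\varepsilon$. A diagonal argument proves the first claim.

If the two traces agree, take $\xi=0$. Then
$$\int_0^1|F_{\varepsilon,t}\triangle F|\,dt=\|u_\varepsilon-v\|_{L^1(\Omega)}\le\kappa\varepsilon\lambda(\mathbb R^d).$$
Together with (3.1) and (3.3), this provides levels $t=t(\varepsilon)$ with
$$\limsup_{\varepsilon\to0}\Big(\frac1\varepsilon\int_{Z_\varepsilon(F_{\varepsilon,t},F)}w+\frac{|F_{\varepsilon,t}\triangle F|}{\varepsilon\sqrt\kappa}\Big)\le\mathcal P_w(F)+C'\sqrt\kappa,$$
where $C'$ does not depend on $\kappa$. Both terms on the left are non-negative. Diagonalizing as $\kappa\to0$ proves the second claim. ∎

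### 3.2 Gamma-convergence and the source condition

*Proof of Theorem 2.5.* (a) Let $A_k\to A$ and $\varepsilon_k\to0$. By (2.3), (2.2) and Proposition 2.7,
$$\liminf_kJ_{\varepsilon_k}(A_k)\ge\mathcal P_m(A).$$
If $A$ is not a Bayes classifier, then $J_{\varepsilon_k}(A_k)\ge(R_0(A_k)-R_0^*)/\varepsilon_k\to\infty$.

Conversely, let $F$ be a Bayes classifier of finite perimeter. The last two terms in (2.4) vanish, so Proposition 3.1 with $w=m$ provides a recovery sequence.

(b) Let $A$ be a Bayes classifier of finite perimeter, and write $a_i:=\rho_i^\nu$ and $b_i:=\rho_i^{-\nu}$. Since $f\ge0$ on $A$ and $f\le0$ on $A^c$,
$$a_0\le a_1=m^\nu,\qquad b_1\le b_0=m^{-\nu}.\tag{3.4}$$

Suppose that $a_i=b_i$ for both $i$. Then all four traces coincide, and $\operatorname{Per}(A;\boldsymbol\rho)=\mathcal P_m(A)$. We also have $\operatorname{Per}_\varepsilon(\cdot;\boldsymbol\rho)\le\operatorname{Per}_\varepsilon(\cdot;(m,m))$. By (2.2) and Proposition 2.7, the second part of Proposition 3.1 gives a fast recovery sequence.

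Now let $(A_k)$ be a fast recovery sequence. Put $M:=\|\rho\|_\infty$ and $\mathbf w:=(\rho_0+M\chi_A,\ \rho_1+M\chi_{A^c})$. In $\operatorname{Per}_{\varepsilon_k}(A_k;\mathbf w)$, the factors multiplying $w_0$ and $w_1$ are at most $\chi_{A_k^c}$ and $\chi_{A_k}$, respectively. Hence
$$\operatorname{Per}_{\varepsilon_k}(A_k;\mathbf w)\le\operatorname{Per}_{\varepsilon_k}(A_k;\boldsymbol\rho)+M\frac{|A_k\triangle A|}{\varepsilon_k}.$$
Proposition 2.7 then gives
$$\int_{\partial^*A}(b_0+a_1)\,d\mathcal H^{d-1}=\operatorname{Per}(A;\mathbf w)\le\int_{\partial^*A}\min\{a_0+a_1,\ b_0+b_1,\ b_0+a_1\}\,d\mathcal H^{d-1}.$$
So $b_0\le a_0$ and $a_1\le b_1$ almost everywhere. With (3.4) we get $b_0\le a_0\le a_1\le b_1\le b_0$, and the four traces coincide. ∎

### 3.3 Compactness

The next lemma gives compactness on any set of finite perimeter where $f$ is almost non-negative. We let the densities vary, since Section 4 requires this.

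**Lemma 3.2.** *Let $\boldsymbol\rho^k$ be admissible pairs with a common marginal $\rho$ and differences $f_k=\rho_1^k-\rho_0^k$. Let $A_k$ be a solution for $\boldsymbol\rho^k$ with budget $\varepsilon_k\to0$. Let $F$ have finite perimeter, and suppose that*
$$\int_F|f_k-g|\le\varepsilon_k\qquad\text{for some non-negative }g\in L^1(F).$$
*Then a subsequence of $(A_k\cap F)$ converges to a set $E$ of finite perimeter that contains $\{x\in F:g(x)>0\}$. If $\boldsymbol\rho^k=\boldsymbol\rho$ for all $k$, then also $\mathcal P_m(E)\le\mathcal P_m(F)$.*

*Proof.* Let $m_k:=\max\{\rho_0^k,\rho_1^k\}$. Take $w:=m$ if the pair does not depend on $k$, and $w:=\rho$ otherwise. In both cases $|f_k|\le m_k\le w$ and $m_k\ge\rho/2$.

Let $F_k:=F_{\varepsilon_k}$ be given by Proposition 3.1, and put $E_k:=A_k\cap F_k$. Apply (2.5) with $F_k$ in place of $F$, and split $F_k^\ominus$ into its parts inside and outside $F$. This gives
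$$\int_{S_{\varepsilon_k}(E_k)}m_k+\int_{F_k^\oplus\setminus E_k^\oplus}(f_k)_+\le\int_{Z_{\varepsilon_k}(F_k,F)}w+\int_F(f_k)_-=O(\varepsilon_k).\tag{3.5}$$
By (2.2) and Proposition 2.7 with weight $\rho/2$, a subsequence of $(E_k)$ converges to a set $E$ of finite perimeter. Since $F_k\to F$, also $A_k\cap F\to E$.

The set $F_k\setminus E_k$ is contained in $S_{\varepsilon_k}(E_k)\cup(F_k^\oplus\setminus E_k^\oplus)$. So (3.5) implies $\int_{F_k\setminus E_k}(f_k)_+\to0$, and therefore $\int_{F\setminus E}g=0$.

If the pair does not depend on $k$, then $f=g\ge0$ on $F$ and the last integral in (3.5) vanishes. Divide (3.5) by $\varepsilon_k$ and use Propositions 2.7 and 3.1 to obtain $\mathcal P_m(E)\le\mathcal P_m(F)$. ∎

*Proof of Theorem 2.1.* The set $\Omega\setminus W=(\widehat N)^c\cup(\widehat P)^c$ is a countable union of sets of finite perimeter, each contained in $N^c$ or in $P^c$. By Lemma 3.2, symmetry and a diagonal argument, a subsequence of $(A_k)$ converges in $L^1(\Omega\setminus W)$ to a set $A\subset\Omega\setminus W$.

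Let $F\subset N^c$ have finite perimeter. It is disjoint from $W$, so Lemma 3.2 holds with $E=A\cap F$. This gives the first inequality in (2.1), as well as $P\cap F\subset A$. Since $P$ is a countable union of such sets $F$, we get $P\subset A$. By symmetry, the second inequality in (2.1) holds and $N\subset A^c$.

Finally, let $B$ be any Bayes classifier of finite perimeter. Then $\widehat P\subset B$ and $\widehat N\subset B^c$, so $|W|=0$. Taking $F=B^c$ in (2.1) gives
$$\mathcal P_m(A\cup B)=\mathcal P_m(A^c\cap B^c)\le\mathcal P_m(B)<\infty.$$
We may therefore take $F=A\cup B\subset N^c$, which gives $\mathcal P_m(A)\le\mathcal P_m(A\cup B)\le\mathcal P_m(B)$. ∎

## 4 Failure of compactness

In this section $\boldsymbol\rho$ is a fixed admissible pair with $|W|>0$. The proof of Theorem 2.2 has three parts.

1. In a region where the advantage of class $0$ is too weak to be seen at budget $\varepsilon$, solutions fill most of $\widehat P$, and hence most of $W$. The same holds with the classes exchanged.
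2. We build $\tilde\rho_1-\tilde\rho_0$ from small blocks. Their amplitudes decide, region by region, which class is seen at each budget.
3. We move these regions a little at a time. This controls the solutions for all small budgets, including those at which a region changes class.

### 4.1 Forcing a label

**Lemma 4.1.** *Let $U$ be $BV$-open. Let $g\in L^1(U)$ be non-negative, and positive a.e. on $P\cap U$. For every $\eta>0$ there is $\bar\varepsilon>0$ with the following property. If $\varepsilon\le\bar\varepsilon$ and $\tilde{\boldsymbol\rho}$ is admissible with marginal $\rho$ and*
$$\int_U|\tilde\rho_1-\tilde\rho_0-g|\le\varepsilon,$$
*then every solution $A$ for $\tilde{\boldsymbol\rho}$ with budget $\varepsilon$ satisfies $|(\widehat P\cap U)\setminus A|\le\eta$.*

*Proof.* Choose $F\subset U$ of finite perimeter with $|U\setminus F|<\eta/2$. If the claim fails, there are pairs and solutions $A_k$ as in Lemma 3.2 with $|(\widehat P\cap F)\setminus A_k|>\eta/2$.

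Along a subsequence, $A_k\cap F$ converges to a set $E\supset P\cap F$ of finite perimeter. The set $E\cup F^c$ has finite perimeter and contains $P$, so it contains $\widehat P$. Thus $|(\widehat P\cap F)\setminus A_k|\to0$, which is a contradiction. ∎

### 4.2 Construction of the densities

We use *blocks* $\varphi_j$, $j\ge1$, with $\|\varphi_j\|\le1$ and the following properties:

- The sets $K_j:=\{\varphi_j\ne0\}$ are nonempty and have finite perimeter.
- They cover $P\cup N$, and $\operatorname{diam}K_j\to0$.
- For each $j$, either $\varphi_j\ge0$ and $K_j\subset P$, or $\varphi_j\le0$ and $K_j\subset N$.

We also use a base function $\varphi_0$, with $K_0:=\{\varphi_0\neq0\}$, and a number $\tau\in(0,\operatorname{ess\,inf}\rho)$.

*General case.* By the coarea formula there are $t_n\downarrow0$ such that $\{f>t_n\}$ and $\{f<-t_n\}$ have finite perimeter. Cut these two sets along a grid of side $1/n$. As blocks, take small multiples of the characteristic functions of the nonempty pieces, with the sign of $f$.

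Let $\tau$ be one of the $t_n$, and let $\varphi_0:=\operatorname{sign}(f)(|f|-\tau)_+$. The function $f-\varphi_0$ is the truncation of $f$ at $\pm\tau$. By the coarea formula, we may choose $\tau$ so small that
$$\|f-\varphi_0\|+\tau<\delta.\tag{4.1}$$

*Smooth case.* Suppose that $P$ and $N$ are open. For each $n$, cover the set $\{x:\operatorname{dist}(x,\mathbb R^d\setminus P)\ge2/n\}$ by finitely many balls of radius $1/n$ centered in it, and do the same for $N$. As blocks, take smooth functions of the appropriate sign that are nonzero exactly on these balls. Put $\varphi_0:=0$ and take any $\tau\in(0,\operatorname{ess\,inf}\rho)$.

In both cases $|\varphi_0|\le\rho-\tau$. Let $\gamma_j>0$ satisfy $\sum_j\gamma_j\le\tau$. For any coefficients $c_j\in(0,\gamma_j]$, the formulas
$$\tilde f:=\varphi_0+\sum_{j\ge1}c_j\varphi_j,\qquad\tilde\rho_0:=\frac{\rho-\tilde f}2,\qquad\tilde\rho_1:=\frac{\rho+\tilde f}2\tag{4.2}$$
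define an admissible pair with the same $\rho$, $P$ and $N$ as $\boldsymbol\rho$.

We call a set *elementary* if it is the intersection of $\Omega$ with a finite union of axis-parallel boxes.

**Proposition 4.2.** *Let $(\gamma_j)$ be as above and let $(D_k)_{k\ge1}$ be elementary sets. There are $c_j\in(0,\gamma_j]$ and $\varepsilon_k\downarrow0$ such that every solution $A$ for the pair (4.2) with budget $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$ satisfies*
$$|(A\triangle D_k)\cap W|\le|D_k\triangle D_{k+1}|+\frac2k.$$

*Proof.* Pick points $x_j\in K_j$. The blocks that agree with $D_k$ have indices in
$$I_k:=\{j\ge1:\varphi_j\ge0,\ x_j\in D_k\}\cup\{j\ge1:\varphi_j\le0,\ x_j\notin D_k\}.$$
We construct coefficients $c_j^k\in[0,\gamma_j]$ and functions $g_k:=\varphi_0+\sum_jc_j^k\varphi_j$ such that
$$c_j^k>0\ \text{ if }j\in I_k\text{ or }j<k,\qquad X_k:=\{j\notin I_k:c_j^k>0\}\ \text{ is finite}.\tag{4.3}$$
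To start, let $c_j^1:=\gamma_j$ for $j\in I_1$ and $c^1_j:=0$ otherwise, and put $\varepsilon_0:=1$. Now suppose that $c^k$ and $\varepsilon_{k-1}$ are given.

**Step 1: Choice of $\varepsilon_k$.** Let $O_k^+$ be the interior of $D_k\cap D_{k+1}$, and let $O_k^-$ be the interior of $D_k^c\cap D_{k+1}^c$. Put
$$U_k^\pm:=O_k^\pm\setminus\bigcup\{K_j:\ 0\le j\le k,\ \text{ or }j\in X_k,\ \text{ or }x_j\notin O_k^\pm\}.$$
Since $\operatorname{diam}K_j\to0$, a closed ball in $O_k^\pm$ meets only finitely many of the removed sets. Hence $U_k^\pm$ is $BV$-open.

Suppose that $K_j$ meets $U_k^\pm$. Then $j>k$, $j\notin X_k$ and $x_j\in O_k^\pm$. Consequently
$$\pm\varphi_j\ge0\iff j\in I_k\iff j\in I_{k+1}\iff c_j^k>0.\tag{4.4}$$
It follows that $g_k\ge0$ on $U_k^+$, with strict inequality on $P\cap U_k^+$. Likewise $g_k\le0$ on $U_k^-$, with strict inequality on $N\cap U_k^-$.

Apply Lemma 4.1 with $\eta=1/k$ to $(U_k^+,g_k)$, and its symmetric version to $(U_k^-,g_k)$. Choose $\varepsilon_k\in(0,\varepsilon_{k-1}/2]$ below both thresholds.

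**Step 2: Choice of $c^{k+1}$.** Take $n>k$ with $\sum_{j>n}\gamma_j\le\varepsilon_k/4$, and set
$$c_j^{k+1}:=\begin{cases}0&\text{if }j>n\text{ and }j\in I_k\setminus I_{k+1},\\ \min\{\gamma_j,\,2^{-j-2}\varepsilon_k\}&\text{if }c_j^k=0\text{ and }j\in I_{k+1}\cup\{k\},\\ c_j^k&\text{otherwise.}\end{cases}$$
Then (4.3) holds for $k+1$, with $X_{k+1}\subset X_k\cup\{1,\dots,n\}$. By (4.4), neither of the first two cases occurs when $K_j$ meets $U_k^\pm$. Therefore
$$g_{k+1}=g_k\ \text{ on }U_k^+\cup U_k^-,\qquad\|g_{k+1}-g_k\|_{L^1(\Omega)}\le\frac{\varepsilon_k}2.\tag{4.5}$$

**Step 3: Passage to the limit.** For $k>j$, the coefficient $c_j^k$ is positive and does not depend on $k$. Call it $c_j$, and define $\tilde f$ by (4.2). Then $g_k\to\tilde f$ in $L^1$. For $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$, (4.5) gives
$$\int_{U_k^\pm}|\tilde f-g_k|\le\|\tilde f-g_{k+1}\|_{L^1(\Omega)}\le\sum_{l>k}\frac{\varepsilon_l}2\le\varepsilon_{k+1}<\varepsilon.$$
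By the choice of $\varepsilon_k$, every solution $A$ with budget $\varepsilon$ satisfies
$$|(\widehat P\cap U_k^+)\setminus A|\le\frac1k,\qquad|\widehat N\cap U_k^-\cap A|\le\frac1k.$$

All the $K_j$ lie in $P\cup N$, which is disjoint from $W$. So, up to a null set, $U_k^+\cup U_k^-$ covers $W\setminus(D_k\triangle D_{k+1})$. Since $U_k^+\subset D_k$, $U_k^-\subset D_k^c$ and $W=\widehat P\cap\widehat N$, the claim follows. ∎

### 4.3 Prescribing the accumulation points

*Proof of Theorem 2.2.* **Step 1: Choice of the $\gamma_j$.** The sets $B_n:=P\cap(K_0\cup\dots\cup K_n)$ have finite perimeter. By Proposition 3.1 there are constants $C_n$ and $r_n>0$ such that, for every $\varepsilon\le r_n$, some set $A$ satisfies
$$\int_{Z_\varepsilon(A,B_n)}\rho\le C_n\varepsilon.$$
These constants do not depend on the coefficients $c_j$. Decreasing the $r_n$, we may assume that $r_n\downarrow0$ and that $\omega\ge C_n+1$ on $(0,r_n]$.

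Choose $0<\gamma_j\le2^{-j}\min\{\tau,r_j\}$. In the smooth case, require also $\gamma_j\|\varphi_j\|_{C^j}\le2^{-j}$.

Consider any pair of the form (4.2). In the general case, property 3 follows from (4.1). In the smooth case, $\tilde f\in C^\infty(\overline\Omega)$. In both cases, $\tilde f_-=0$ on $B_n$ and $\tilde f_+\le\sum_{j>n}c_j|\varphi_j|$ on $B_n^c$. For $\varepsilon\in(r_{n+1},r_n]$, inequality (2.4) therefore gives
$$\tilde R_\varepsilon^*-\tilde R_0^*\le C_n\varepsilon+\sum_{j>n}\gamma_j\le(C_n+1)\varepsilon\le\varepsilon\,\omega(\varepsilon).$$
This is property 2.

**Step 2: Choice of the $D_k$.** Let
$$\|u\|_\square:=\sup_Q\Big|\int_{Q\cap W}u\Big|,$$
where $Q$ ranges over axis-parallel boxes. The functions $\chi_{Q\cap W}$ form a precompact subset of $L^1(W)$ with dense span. So this norm metrizes the weak-\* topology on $L^\infty(W;[0,1])$.

Characteristic functions of elementary sets are dense for this norm. Indeed, given $u$, choose in each cube $Q$ of a fine grid a box of volume $\int_{Q\cap W}u$.

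Since $\mathcal K$ is compact and connected, there is a sequence $u_n\in\mathcal K$ with $\|u_{n+1}-u_n\|_\square\to0$ whose set of accumulation points is $\mathcal K$. To obtain it, visit a finite $1/l$-net of $\mathcal K$ in steps of size at most $1/l$, successively for $l=1,2,\dots$

Choose elementary sets $G_n$ with $\|\chi_{G_n}-u_n\|_\square\le1/n$. Between $G_n$ and $G_{n+1}$ insert the finitely many sets
$$(G_{n+1}\cap\{x\cdot e_1<s\})\cup(G_n\cap\{x\cdot e_1\ge s\}),$$
where $s$ sweeps across $\Omega$ in steps of $1/n$. Each of them is within $\|\chi_{G_{n+1}}-\chi_{G_n}\|_\square$ of $G_n$ in the norm $\|\cdot\|_\square$.

The resulting sequence $(D_k)$ satisfies $|D_k\triangle D_{k+1}|\to0$, and its set of accumulation points on $W$ is $\mathcal K$. Proposition 4.2 now gives property 1. ∎

*Proof of Corollary 2.3.* The Bayes classifiers determine $P$ and $N$, and hence $W$. So (a) implies (b) by Theorem 2.1. Since solutions exist [3], (b) implies (c).

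If $|W|>0$, apply Theorem 2.2 with $\mathcal K=\{1/2\}$. Every sequence of solutions with $\varepsilon_k\to0$ then converges weakly-\* to $1/2$ on $W$. An $L^1$ limit would be a characteristic function, so (c) fails. ∎

## 5 Applications

### 5.1 Geometry of the contested set

For $d\ge2$, consider the Hausdorff content
$$\mathcal C(E):=\inf\Big\{\sum_ir_i^{d-1}:E\subset\bigcup_iB(y_i,r_i)\Big\}.$$
The following criterion computes $W$ whenever $P$ and $N$ are open. It is an almost-everywhere counterpart of thinness in the $1$-fine topology, for which see Lahti [10]. The covering argument is the usual proof of Gustin's boxing inequality [9].

**Proposition 5.1.** *Let $d\ge2$ and let $E\subset\Omega$ be open. For a.e. $x\in\Omega$,*
$$\lim_{r\to0}r^{1-d}\,\mathcal C(E\cap B(x,r))=\chi_{\widehat E}(x).$$

*Proof.* The quotient is at most $1$. Let $B:=B(x,r)\subset\Omega$, and cover $E\cap B$ by balls with $\sum_ir_i^{d-1}<\infty$. Their union $G$ has finite perimeter, and $E\subset G\cup B^c$. Hence $\widehat E\cap B\subset G$, and
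$$\frac{|\widehat E\cap B|}{|B|}\le r^{-d}\sum_ir_i^d\le\Big(r^{1-d}\sum_ir_i^{d-1}\Big)^{d/(d-1)}.$$
So the limit is $1$ at every density point of $\widehat E$.

Now let $F\supset E$ have finite perimeter. At a.e. $x\notin F$, the set $F$ has density $0$ and $|D\chi_F|(B(x,r))=O(r^d)$. Fix such a point $x$, a small $r$, and $y\in E\cap B(x,r)$. The fraction $|F\cap B(y,s)|/|B(y,s)|$ equals $1$ for small $s$ and is below $1/2$ for $s=r$. So it equals $1/2$ at some $s_y<r$.

The relative isoperimetric inequality gives $s_y^{d-1}\le C|D\chi_F|(B(y,s_y))$. By Vitali's covering lemma,
$$\mathcal C(E\cap B(x,r))\le C|D\chi_F|(B(x,2r))=o(r^{d-1}).$$
Since $\widehat E$ is a countable intersection of such sets $F$, the proof is complete. ∎

Let $d=2$ and let $E$ be open and connected. For $x\in\overline E\cap\Omega$ and small $r$, the set $E$ meets every circle around $x$ with radius in $(r/2,r)$. Hence $\mathcal C(E\cap B(x,r))\ge r/4$, and $\widehat E=\overline E\cap\Omega$. For open connected $P$ and $N$ in the plane we conclude that
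$$W=\partial P\cap\partial N\cap\Omega,$$
as claimed in Example 1.

For an example in any dimension, let $\Omega=(0,1)^d$ and let $C\subset[0,1]$ be the Smith–Volterra–Cantor set. Let $P$ and $N$ be the products of $(0,1)^{d-1}$ with the unions of the gaps of $C$ of even and odd generation, respectively. Both unions of gaps accumulate at every point of $C$. A set of finite perimeter meets almost every line parallel to $e_1$ in a finite union of intervals, up to a null set. Hence $W=C\times(0,1)^{d-1}$, which has positive measure.

### 5.2 Comparison of the two perimeters

*Proof of Corollary 2.6.* Let $B$ be a Bayes classifier of finite perimeter. In the notation of (3.4), the integrand of $\mathcal P_m(B)$ is $2\min\{a_1,b_0\}$, and
$$\min\{a_1,b_0\}\le\min\{a_0+a_1,\ b_0+b_1,\ b_0+a_1\}\le2\min\{a_1,b_0\}.$$
Thus $\operatorname{Per}(B;\boldsymbol\rho)\le\mathcal P_m(B)\le2\operatorname{Per}(B;\boldsymbol\rho)$. For continuous densities the four traces coincide, and $\operatorname{Per}(B;\boldsymbol\rho)=\mathcal P_m(B)$. Both upper bounds now follow from Theorem 2.1.

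For optimality, let $\Omega=(-2,2)$ and $\theta\in(1/2,1)$. With a normalizing constant $c$, set
$$(\rho_0,\rho_1):=c\cdot\begin{cases}(1,0)&\text{on }(-2,-1),\\(2,2)&\text{on }(-1,0),\\(\theta,\theta)&\text{on }(0,1),\\(0,2)&\text{on }(1,2).\end{cases}$$
The reduced boundary of a Bayes classifier of finite perimeter is a nonempty finite subset of $[-1,1]$. A boundary point contributes $2c$ to $\mathcal P_m$ if it is $-1$, contributes $4c$ if it lies in $(-1,0)$, and contributes $2\theta c$ if it lies in $[0,1]$.

So every limit of solutions is an interval $(s,2)$ with $s\in[0,1]$. These intervals have $\operatorname{Per}((s,2);\boldsymbol\rho)=2\theta c$, while $\operatorname{Per}((-1,2);\boldsymbol\rho)=c$. Now let $\theta\to1$. ∎

### 5.3 Subsequences are necessary

**Example 2.** Let $\Omega=(-3,3)$. Let $h\ge0$ be smooth on $\overline\Omega$, vanish only at $\pm1$, and satisfy
$$h(\pm1+s)=e^{-1/s^2}\big(2\pm\sin(1/|s|)\big)\qquad\text{for }0<|s|\le\tfrac12.$$
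Both expressions increase with $|s|$. Let $g$ be smooth with $|g|\le1$, negative on $(-3,-2)$, zero on $[-2,2]$, and positive on $(2,3)$. With a normalizing constant $c$, put
$$\rho_0:=c(1+h-g_+),\qquad\rho_1:=c(1+h-g_-).$$
These densities are smooth, with $f=cg$ and $m=c(1+h)$. The Bayes classifiers minimizing $\mathcal P_m$ are $B_\pm:=(\pm1,3)$. The source condition holds by Theorem 2.5.

Suppose that solutions $A_k$ with budgets $\varepsilon_k\to0$ converge to $B_+$. For large $k$, the boundary $\partial A_k$ contains a point $t$ with $|t-1|<1/4$. By (2.3) and the monotonicity of $h$,
$$\varepsilon_kJ_{\varepsilon_k}(A_k)\ge\int_{t-\varepsilon_k}^{t+\varepsilon_k}m\ge\int_{1-\varepsilon_k}^{1+\varepsilon_k}m=\varepsilon_kJ_{\varepsilon_k}(B_+).$$
Since $A_k$ is a solution, $J_{\varepsilon_k}(B_+)\le J_{\varepsilon_k}(B_-)$ for large $k$. The same argument applies with the signs exchanged.

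On the other hand, for small $\varepsilon$,
$$J_\varepsilon(B_+)-J_\varepsilon(B_-)=\frac{4c}\varepsilon\int_0^\varepsilon e^{-1/s^2}\sin(1/s)\,ds.$$
In the variable $\sigma=1/s-1/\varepsilon\ge0$, the measure $e^{-1/s^2}ds$ is proportional to $e^{-2\sigma/\varepsilon-\sigma^2}(1+\varepsilon\sigma)^{-2}d\sigma$. After normalization, it concentrates at $\sigma=0$ as $\varepsilon\to0$. So for small $\varepsilon$ with $\sin(1/\varepsilon)=\pm1$, the difference has sign $\pm$.

By Theorem 2.1, solutions converge to $B_-$ along the budgets with $\sin(1/\varepsilon)=1$, and to $B_+$ along those with $\sin(1/\varepsilon)=-1$.
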